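# Distribution-free positive definiteness of the Gaussian kernel on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic Gaussian kernel $\exp(-\lambda\rho^2)$ is widely used for data on Riemannian manifolds, although in general it is not positive definite. A kernel method, however, only needs the Gram matrix of its sample to be positive definite. In this work we determine, up to constants, the bandwidths for which this is guaranteed with no assumption on how the sample was drawn. On hyperbolic spaces, on the cone of positive definite matrices, and on compact regions without cut pairs of any non-flat closed analytic manifold, the threshold for $n$ points is $\lambda\asymp n$. The points may be arbitrarily close to each other. The lower bound is a universal inequality: on any smooth manifold, positivity of all $n$-point Gram matrices forces every sectional curvature to satisfy $|\kappa|\le C\lambda/n$. When there is a cut locus, four points already defeat every bandwidth. In that case we identify the scale at which positivity is lost: on every closed analytic manifold, the critical separation between points is of order $1/\lambda$. These results solve the distribution-free Gaussian case of an open problem of Feragen and Hauberg, and answer a question of Li, for analytic metrics.

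## 1 Introduction

Kernel methods reduce a nonlinear learning problem to linear algebra on the Gram matrix of the sample. That matrix must be positive semidefinite. Otherwise the dual problem of a support vector machine need not be concave, and a Gaussian process may have negative predictive variances.

The most common kernel is the Gaussian one, whose definition makes sense in any metric space. By a theorem of Schoenberg [21], it is positive definite for all bandwidths exactly when the space embeds isometrically in a Hilbert space. Among complete Riemannian manifolds this leaves only Euclidean spaces, as shown in [10]; see also [13].

Later work ruled out individual bandwidths. The kernel is never positive definite on the circle [5], or on a closed manifold that is not simply connected [15]. The same holds on non-Euclidean symmetric spaces [6], where some low-dimensional cases were handled numerically. Geodesic Matérn kernels on positive definite matrices are studied in [16].

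These results concern all finite sets at once, so they leave room for samples of a given size. Feragen and Hauberg [9] found experimentally that Gram matrices are often positive definite over long ranges of bandwidths. They posed the problem of determining the probability of this event from the geometry of the space and the spread of the sample. In the same direction, Li [15, Section 3] asked for a quantitative form of the statement that the kernel is positive definite on coarse scales and, on compact manifolds, loses this property on fine scales.

## 2 The Gaussian kernel on manifolds

Manifold-valued data include covariance matrices, hyperbolic embeddings, directions, frames and subspaces. Such data are seldom evenly spread. They contain near-duplicates, concentrate along trajectories, or are chosen adaptively, as in Bayesian optimization. We therefore look for a guarantee that holds for every sample.

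To our knowledge, the only general guarantee available is diagonal dominance. It needs the points to be separated by the bandwidth $\lambda^{-1/2}$, so it gives no bound in terms of $n$ alone. An entrywise comparison with a valid kernel cannot give one either, since the least eigenvalue tends to zero when points merge.

Our key tool is Theorem 1. It states that the Gram matrix is positive definite as soon as, at some scale $\delta\le1$, each ball of radius $\delta$ holds at most $c\lambda\delta$ points. To prove it, we localize with the Gaussian kernel of an ambient Euclidean space, and write each local piece as a positive kernel plus a remainder. The remainder is exponentially small together with a number of its derivatives proportional to $\lambda$, which allows us to handle clusters of points. Theorem 2 is a converse in terms of curvature. The two together give the threshold $\lambda\asymp n$ in Theorem 3. Manifolds with a cut locus are treated in Section 5.

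Several ingredients have classical origins. The coefficient matrix in Lemma 1 is Calabi's [4], and Lemma 3 is close in spirit to analytic Bergman kernel asymptotics [20]. Lemma 2 is an inequality of Ingham type with clusters [12, 1], related to the Euclidean eigenvalue bounds in [17]. Bounding curvature through Jacobi fields at complex times goes back to Lempert and Szőke [14], and we also use Rogosinski's coefficient estimate [19]. A threshold linear in $n$ appears in the theorem of FitzGerald and Horn on entrywise powers [11]. That theorem starts from a positive semidefinite matrix, which we do not have here.

### 2.1 Positive definiteness in a nutshell

Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, of dimension $d$, with geodesic distance $\rho$. For $\lambda>0$ and a nonempty finite set $X\subset\mathcal M$, put
$$K_\lambda(x,y)=e^{-\lambda\rho(x,y)^2},\qquad G_\lambda(X)=\big(K_\lambda(x,y)\big)_{x,y\in X}.$$
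We call $G_\lambda(X)$ *indefinite* if it has a negative eigenvalue. We write $k_X(\delta)$ for the largest number of points of $X$ in a closed ball of radius $\delta$.

**Definition 1.** The **distribution-free threshold** $\Lambda_n(\Omega)$ of $\Omega\subset\mathcal M$ is the infimum of the $\lambda_0>0$ such that $G_\lambda(X)$ is positive definite for all $\lambda\ge\lambda_0$ and all $X\subset\Omega$ with at most $n$ points.

**Definition 2.** The **guaranteed probability** is
$$p_n(\lambda,\Omega)=\inf_P\ \mathbb P\Big(\big(K_\lambda(X_i,X_j)\big)_{i,j\le n}\text{ is positive semidefinite}\Big),$$
where $X_1,\dots,X_n$ are i.i.d. with law $P$, and $P$ ranges over all distributions on $\Omega$.

## 3 Assumptions

A *normal chart* $e_p:\mathbb R^d\to\mathcal M$ is the exponential map at $p$ in an orthonormal frame. A *cut pair* is a pair $(p,q)$ with $q$ in the cut locus of $p$. The data lie in a set $\Omega\subset\mathcal M$. We will use two hypotheses.

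- **H0** $\mathcal M$ is a Riemannian covering of a closed real-analytic Riemannian manifold $\mathcal M_0$. The case $\mathcal M=\mathcal M_0$ is allowed.
- **H1** There are $r_1,b_1>0$ such that, for all $p,q\in\Omega$, the function $\rho(e_pu,e_qv)^2$ on $\{|u|,|v|<r_1\}$ extends holomorphically to complex $|u|,|v|<r_1$, with modulus at most $b_1(1+\rho(p,q))^2$.

Hypothesis H0 holds for spheres, tori, and Stiefel and Grassmann manifolds. It also holds for hyperbolic spaces and for positive definite matrices with the affine-invariant metric, because every simply connected symmetric space covers a closed manifold [3]. Analyticity cannot be weakened to smoothness, as Remark 3 shows.

Hypothesis H1 keeps the data away from each other's cut loci. Under H0 it holds for every compact $\Omega$ without cut pairs, since $\rho^2$ is analytic off the closed set of cut pairs. In Section 7 we check that it holds with $\Omega=\mathcal M$ for positive definite matrices and for hyperbolic spaces.

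## 4 Valid Gram matrices from a local count

We begin with a sufficient condition that only counts points. All the theorems are proved in the Appendix.

**Theorem 1.** *Assume H0 and H1. There is $c>0$, depending only on $\mathcal M$ and $\Omega$, such that $G_\lambda(X)$ is positive definite for every $\lambda>0$ and every finite $X\subset\Omega$ satisfying*
$$k_X(\delta)\le c\lambda\delta\quad\text{for some }\delta\in(0,1].\tag{1}$$

The next result goes in the opposite direction, and needs neither H0 nor H1.

**Theorem 2.** *Let $\mathcal M$ be a smooth Riemannian manifold, and let $\kappa$ be a sectional curvature at a point $p$.*

*(a) Let $n\ge5$. If $G_\lambda(X)$ is positive semidefinite for every set $X$ of at most $n$ points in some neighbourhood of $p$, then*
$$|\kappa|\le C_*\,\lambda/n,$$
*where $C_*$ is a universal constant.*

*(b) Suppose that the metric is analytic and $\kappa\ne0$. There are $A,\ell>0$ with the following property. For every $\lambda>0$ there are unit vectors $u,v\in T_p\mathcal M$ with $\langle u,v\rangle\le0$ such that $G_\lambda(X)$ is indefinite whenever $X$ has at least $A(1+\lambda)$ points on each of the segments $\exp_p([0,\ell]u)$ and $\exp_p([0,\ell]v)$.*

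Combining them gives our main result.

**Theorem 3.** *Assume H0 and H1, that $\mathcal M$ is not flat, and that $\Omega$ has nonempty interior. There are $c_1,c_2>0$ such that, for all $n\ge5$,*
$$c_1n\le\Lambda_n(\Omega)\le c_2n.$$
*Moreover, $p_n(\lambda,\Omega)=1$ if $\lambda\ge c_2n$, and $p_n(\lambda,\Omega)\le2e^{-n/8}$ if $1+\lambda\le c_1n$.*

**Remark 1.** Under the hypotheses of Theorem 3, condition (1) is sharp up to the constant at every scale. Indeed, for $\lambda\ge1$, equally spaced points on the segments of Theorem 2(b) give an indefinite matrix with $k_X(\delta)\le C\lambda\delta$ for all $\delta\in[1/\lambda,1]$.

## 5 Manifolds with a cut locus

We now discuss what happens without H1. No condition on the number of points can then suffice.

**Proposition 1.** *Let $\mathcal M$ be smooth, and suppose that the interior of $\Omega$ contains a cut pair. For every $\lambda>0$, some four points of $\Omega$ have an indefinite Gram matrix. In particular, $\Lambda_4(\mathcal M)=\infty$ on every closed manifold.*

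The obstruction disappears once exponentially tight clusters are excluded.

**Theorem 4.** *Assume H0. There is $c>0$, depending only on $\mathcal M$, such that $G_\lambda(X)$ is positive definite whenever, for some $\delta\in(0,1]$,*
$$k_X(\delta)\le c\lambda\delta\qquad\text{and}\qquad\max_{x\in X}\sum_{y\in X:\ 0<\rho(x,y)\le\delta}\log\frac{\delta}{\rho(x,y)}\le c\lambda.\tag{2}$$

This answers the question in [15] for closed analytic manifolds. The critical scale is the *square* of the bandwidth.

**Corollary 1.** *Assume H0, and that $\mathcal M$ is closed or not flat. There are $c_3,c_4>0$ such that the following holds for all large $\lambda$. Every finite set with pairwise distances at least $c_4/\lambda$ has a positive definite Gram matrix. Some finite set with pairwise distances at least $c_3/\lambda$ has an indefinite one.*

**Remark 2.** Information on the sampling law can be inserted into (2). Suppose that $P(B(x,t))\le bt^s$ for all $x$ and $t$, where $s\ge1$, and take $\delta=(\log n/n)^{1/s}$. By Chernoff's inequality and a union bound, with probability $1-O(1/n)$ an i.i.d. sample has $k_X(\delta)\le C\log n$ and pairwise distances at least $n^{-4/s}$. Its Gram matrix is then positive definite for all $\lambda\ge C'n^{1/s}(\log n)^{1-1/s}$. The law may be singular and may have unbounded support.

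## 6 Computational aspects

For a fixed set of points, an admissible bandwidth can be sought by repeatedly testing the Gram matrix, as in [7]. Such a test says nothing about points that arrive later. Condition (1) does, because adding $q$ points raises $k_X(\delta)$ by at most $q$. Thus, under H0 and H1, if $k_X(\delta)+q\le c\lambda\delta$, a Gaussian process fitted on $X$ has a valid predictive covariance at any $q$ test points of $\Omega$.

Only distances are needed to bound $k_X(\delta)$, since it is at most the largest number of sample points within $2\delta$ of a sample point. Sorting the distance matrix gives this bound at all scales in $O(n^2\log n)$ operations. We have not computed numerical values of $c$.

## 7 Examples

### 7.1 Positive definite matrices and hyperbolic spaces

Let $\mathcal M$ be the cone of positive definite matrices with the affine-invariant metric. We check H1 for $\Omega=\mathcal M$. By invariance we may take $p=I$. The normal charts are $u\mapsto e^u$ and $v\mapsto q^{1/2}e^vq^{1/2}$, with $u,v$ symmetric, and
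$$\rho^2=\operatorname{tr}\log^2\big(e^{-u}q^{1/2}e^vq^{1/2}\big).$$
Let $u,v$ be complex, of Frobenius norm less than $1/4$. An eigenvalue $\sigma$ of the matrix above, with eigenvector $\zeta$, satisfies
$$\sigma=\frac{\langle e^vq^{1/2}\zeta,q^{1/2}\zeta\rangle}{\langle e^u\zeta,\zeta\rangle}=\frac{|q^{1/2}\zeta|^2}{|\zeta|^2}\cdot\frac{1+z_1}{1+z_2},\qquad|z_1|,|z_2|<\tfrac13 .$$
Hence $\operatorname{Re}\sigma>0$ and $|\log|\sigma||\le\rho(p,q)+\log2$. So the principal logarithm is holomorphic in $(u,v)$, and H1 follows.

This property passes to rescalings, products and complete totally geodesic submanifolds. It therefore holds on every symmetric space of non-compact type [8, Section 2.6], including hyperbolic spaces. On all these spaces, when they are not flat, $\Lambda_n\asymp n$ both for the whole space and for any ball. The spread of the data does not affect the order of the threshold.

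### 7.2 Spheres

On the sphere $S^d$ with $d\ge2$, a closed cap smaller than a hemisphere has no cut pair, so its threshold is of order $n$. For a cap larger than a hemisphere, the threshold is infinite from $n=4$ on. Corollary 1 applies to the whole sphere, and likewise to Stiefel and Grassmann manifolds.

## 8 Conclusions and future work

On curved analytic manifolds and away from cut pairs, the geodesic Gaussian kernel is valid for arbitrary samples of size proportional to $\lambda$, and this order cannot be improved. On closed analytic manifolds it is valid down to separations of order $1/\lambda$, and not below.

The constant in Theorem 2(a) is universal, whereas the one in Theorem 1 depends on the manifold, including its dimension. We do not know whether $\Lambda_n/n$ converges, or whether it stays bounded on hyperbolic spaces of curvature $-1$ as the dimension grows.

## Appendix

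The measures $\mu,\nu$ below are real, signed and finitely supported. We write $F(\mu,\nu)=\iint F\,d\mu\,d\nu$. A symmetric kernel is *positive* if $F(\mu,\mu)\ge0$ for all $\mu$. By Schur's theorem, products of positive kernels are positive.

Given an integer $m\ge1$, a *cutoff at scale $s$* is a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|u|\le s/2\}$, is supported in $\{|u|<s\}$, and satisfies
$$|\partial^\alpha\chi|\le(C_dm/s)^{|\alpha|}\qquad\text{for }|\alpha|\le2m.$$
One is obtained by convolving the indicator of $B(0,3s/4)$ with $2m$ mollifiers of radius $s/(10m)$.

### A.1 Proof of Theorems 1 and 4

We first establish three lemmas.

**Lemma 1.** *Let $\psi(u,v)=u\cdot v+\sum c_{\alpha\beta}u^\alpha v^\beta$ be a real power series on $\mathbb R^d\times\mathbb R^d$, where the sum is over $|\alpha|,|\beta|\ge1$ with $|\alpha|+|\beta|\ge3$. Assume $c_{\alpha\beta}=c_{\beta\alpha}$ and $|c_{\alpha\beta}|\le B^{|\alpha|+|\beta|}$. There is $\epsilon_0=\epsilon_0(B,d)>0$ such that, for $N\le\epsilon_0\lambda$, the coefficients of $u^\alpha v^\beta$ in $e^{\lambda\psi}$ with $|\alpha|,|\beta|\le N$ form a positive definite matrix.*

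*Proof.* Let $V_j$ be the space of linear functionals on power series in $u$ that depend only on coefficients of degree at most $j$, with $V_{-1}=0$. For $f,g\in V_N$, let $\langle f,g\rangle$ be the result of applying $f$ in $u$ and $g$ in $v$ to $e^{\lambda\psi}$. We must show that this symmetric form is positive definite.

Let $T_i$, $D_i$ and $\mathcal E$ be the transposes of multiplication by $u_i$, of $\partial_i$, and of $\sum_iu_i\partial_i$. The $T_i$ commute, and
$$T_iV_j\subset V_{j-1},\qquad D_iV_j\subset V_{j+1},\qquad(\mathcal E-j)V_j\subset V_{j-1}.$$

*An a priori bound.* Suppose that the form is positive definite. Let $\Pi_j$ be the orthogonal projection of $V_N$ onto $V_j\ominus V_{j-1}$. For an operator $Q$ on $V_N$ put
$$Q^{(l)}=\sum_j\Pi_{j-l}Q\Pi_j,\qquad[Q]=\sum_{l\in\mathbb Z}\|Q^{(l)}\|.$$
The norm $[\cdot]$ is submultiplicative, is invariant under adjoints, and dominates the operator norm. Let $w=\max_i[T_i]$, and note that $T_i^{(l)}=0$ for $l\le0$.

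Applying $f$ and $g$ to $u^\alpha v^\beta e^{\lambda\psi}$ gives $\langle T^\alpha f,T^\beta g\rangle$. Differentiating $e^{\lambda\psi}$ in $u$ therefore yields
$$\lambda^{-1}D_i=T_i^*+R_i\ \text{ on }V_{N-1},\qquad\lambda^{-1}\mathcal E=\sum_iT_i^*T_i+R\ \text{ on }V_N,\tag{3}$$
where $R_i=\sum\alpha_ic_{\alpha\beta}T^{*\beta}T^{\alpha-e_i}$ and $R=\sum|\alpha|c_{\alpha\beta}T^{*\beta}T^\alpha$. If $w\le1/(2B)$, then $[R_i]\le Cw^2$ and $[R]\le Cw^3$, with $C=C(B,d)$.

Since $D_i$ raises the index $j$ by at most one, the first identity in (3) gives $(T_i^*)^{(-l)}=-R_i^{(-l)}$ for $l\ge2$. Hence $\sum_{l\ge2}\|T_i^{(l)}\|\le Cw^2$. Next, $\mathcal E^{(0)}=\sum_jj\Pi_j$ and $(T_i^*T_i)^{(0)}=\sum_lT_i^{(l)*}T_i^{(l)}$. So the second identity gives $\|T_i^{(1)}\|^2\le N/\lambda+Cw^3$. Altogether,
$$w\le\sqrt{N/\lambda}+C'w^{3/2}.$$
Fix $w_0\le1/(2B)$ with $C'w_0^{1/2}\le1/2$, and set $\epsilon_0=w_0^2/16$. Then $w\le w_0$ implies $w\le w_0/2$.

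*Continuity.* Replace $c_{\alpha\beta}$ by $\tau c_{\alpha\beta}$, with $\tau\in[0,1]$. At $\tau=0$ the coefficient matrix is diagonal with positive entries. Also $R_i=R=0$, so the argument above gives $w\le\sqrt{N/\lambda}<w_0$.

Let $\tau^*$ be the supremum of the $\tau$ such that, throughout $[0,\tau]$, the form is positive definite and $w\le w_0$. For $\tau<\tau^*$,
$$\Big|\frac d{d\tau}\langle f,f\rangle\Big|=\lambda\Big|\sum c_{\alpha\beta}\langle T^\alpha f,T^\beta f\rangle\Big|\le C\lambda\langle f,f\rangle.$$
By Gronwall's inequality the form is still positive definite at $\tau^*$. The quantity $w$ is continuous wherever the form is positive definite, so $w\le w_0/2$ at $\tau^*$. Thus positivity and the bound $w\le w_0$ persist slightly beyond $\tau^*$, which forces $\tau^*=1$. ∎

Write $\Theta(u,v)=e^{-\lambda|u-v|^2/4}$ on $\mathbb R^d$. We will use the Turán–Nazarov inequality [18]. It states that if $f(t)=\sum_{j\le k}c_je^{i\omega_jt}$ with real $\omega_j$, and $I$ is a subset of positive measure of an interval $J$, then
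$$\sup_J|f|\le(A_0|J|/|I|)^{k-1}\sup_I|f|,$$
where $A_0$ is universal.

**Lemma 2.** *There is $A=A(d)$ with the following property. Let $\epsilon\in(0,1]$, let $k\ge1$ be an integer with $Ak\le\epsilon\lambda\delta$, and put $m=k+d$. Let $\nu$ have at most $k$ atoms in each closed ball of radius $\delta$ in $\mathbb R^d$. If $F\in\mathcal C^m$ is supported in the unit ball and $|\partial^\alpha F|\le\lambda^{|\alpha|}$ for $|\alpha|\le m$, then*
$$\nu(F)^2\le(A/\epsilon)^{2m}\lambda^{d/2}e^{4\epsilon^2\lambda}\,\Theta(\nu,\nu).$$

*Proof.* Put $L=\epsilon\lambda$ and $\omega(\xi)=(1+|\xi|/L)^{-2m}$. The constants $A_i$ depend only on $d$.

Let $f$ be as above. Let $I$ be the subset of $[L/2,L]$ on which $|f|^2$ is at most twice its mean over that interval, so that $|I|\ge L/4$. Taking $J=[0,L+t]$ gives, for $t\ge0$,
$$|f(t)|^2\le\big(4A_0(1+t/L)\big)^{2k-2}\,\frac4L\int_{L/2}^L|f|^2 .$$
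We apply this on rays and integrate in polar coordinates. Every exponential sum $W$ on $\mathbb R^d$ with at most $k$ real frequencies then satisfies
$$\int|W|^2\omega\le A_1^k\int_{|\xi|\le L}|W|^2.\tag{4}$$

Let $\chi$ be a cutoff at scale $\delta$, and let $\phi$ be the even probability density proportional to $|\hat\chi|^2$. By Plancherel's theorem, $\int|\zeta|^{2m}\phi\le(A_2m/\delta)^{2m}$. With $\vartheta=A_2m/(\delta L)$, Markov's inequality gives
$$\int_{|\zeta|\ge t}\phi\le(\vartheta L/t)^{2m}.$$
We can make $\vartheta$ as small as we wish by taking $A$ large.

The Fourier transform $W_z$ of $\chi(\cdot-z)\nu$ has at most $k$ frequencies. By Plancherel's theorem in $z$, $\int|W_z|^2dz$ is a constant multiple of $|\hat\nu|^2*\phi$. Integrating (4) in $z$ therefore gives
$$\int|\hat\nu|^2\,(\omega*\phi)\le A_1^k\int|\hat\nu|^2\,(\mathbb 1_{B(0,L)}*\phi).$$
At least half of the mass of $\phi$ lies in $B(0,L)$, so $\omega*\phi\ge2^{-2m-1}\omega$. For $|\xi|>2L$,
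$$\mathbb 1_{B(0,L)}*\phi(\xi)\le(2\vartheta L/|\xi|)^{2m}\le(3\vartheta)^{2m}\omega(\xi).$$
For small $\vartheta$, this region can be absorbed into the left side, which is finite. Thus
$$\int|\hat\nu|^2\omega\le A_3^m\int_{|\xi|\le2L}|\hat\nu|^2\le A_3^m(\pi\lambda)^{d/2}e^{4\epsilon^2\lambda}\,\Theta(\nu,\nu),$$
because $\Theta(\nu,\nu)=(\pi\lambda)^{-d/2}\int|\hat\nu|^2e^{-|\xi|^2/\lambda}d\xi$. Finally $\int|\hat F|^2/\omega\le(A_4/\epsilon)^{2m}$, and the Cauchy–Schwarz inequality concludes the proof. ∎

Now assume H0. Write $\bar x\in\mathcal M_0$ for the projection of $x\in\mathcal M$, and $\rho_0$ for the distance of $\mathcal M_0$. Every closed analytic Riemannian manifold has an analytic embedding in some $\mathbb R^D$ [2]. We rescale one, denoted by $\iota$, so that
$$\rho_0(b,b')/C_0\le|\iota b-\iota b'|\le\rho_0(b,b')/2\qquad(b,b'\in\mathcal M_0).$$
For $x\in\mathcal M$ put $\iota x=\iota\bar x$. Then $K_\lambda=\Gamma H$, where
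$$\Gamma(x,y)=e^{-\lambda|\iota x-\iota y|^2},\qquad H=e^{-\lambda\Phi},\qquad\Phi(x,y)=\rho(x,y)^2-|\iota x-\iota y|^2\ge\tfrac34\rho(x,y)^2.$$
We also define
$$\Phi_p(u,v)=\Phi(e_pu,e_pv)-\tfrac14|u-v|^2,\qquad f_p(u)=e^{-\lambda\Phi_p(u,0)}.$$
Since $\mathcal M_0$ is compact, normal charts are $2$-bi-Lipschitz on a ball of fixed radius. For the same reason $\Phi_p$, $\iota\circ e_p$ and the transition maps between nearby normal charts extend holomorphically to complex balls of a fixed radius, with uniform bounds. We take $4r<1$ below these radii and below the injectivity radius of $\mathcal M_0$.

**Lemma 3.** *There are $r,\epsilon_0>0$ such that, for all $p\in\mathcal M$ and $\lambda>0$,*
$$H(e_pu,e_pv)=P_p(u,v)+E_p(u,v)\qquad(|u|,|v|<2r).$$
*Here $P_p(u,v)-f_p(u)f_p(v)\Theta(u,v)$ is a positive kernel, and $E_p$ is holomorphic and bounded by $8e^{-\epsilon_0\lambda/2}$ for complex $|u|,|v|<2r$.*

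*Proof.* Put $\psi(u,v)=\Phi_p(u,0)+\Phi_p(0,v)-\Phi_p(u,v)$. Then
$$H(e_pu,e_pv)=f_p(u)f_p(v)\Theta(u,v)e^{\lambda\psi(u,v)}.$$
The function $\psi$ is symmetric and vanishes when $u=0$ or $v=0$. The leading term of $\Phi_p$ is a quadratic form in $u-v$ with eigenvalues in $[1/2,1]$. So, after a linear change of variables with uniform bounds, Lemma 1 applies with an $\epsilon_0$ independent of $p$.

Let $Q$ be the truncation of $e^{\lambda\psi}$ to degree $N=\lfloor\epsilon_0\lambda\rfloor$ in each of $u$ and $v$. Since $Q(u,0)=1$, the coefficient matrix of $Q-1$ is a principal submatrix of that of $Q$. Hence $Q-1$ is positive, and $P_p=f_p(u)f_p(v)\Theta Q$ has the required property.

For complex $|u|,|v|\le4r$, both $e^{\lambda\psi}$ and $f_p(u)f_p(v)\Theta$ are bounded by $e^{Cr^2\lambda}$, where $C$ depends only on $\mathcal M$ and $\iota$. By Cauchy's estimates, the part of $e^{\lambda\psi}$ of bidegree $(j,l)$ is at most $2^{-j-l}e^{Cr^2\lambda}$ when $|u|,|v|<2r$. Summing over $\max(j,l)>N$ gives $|E_p|\le8\cdot2^{-\epsilon_0\lambda}e^{2Cr^2\lambda}$. It remains to take $r$ small. ∎

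*Proof of Theorems 1 and 4.*

**Step 1: constants and derivative bounds.** With $r,\epsilon_0$ from Lemma 3, set
$$\eta=\min\{\epsilon_0/2,\ r^2/(16C_0)^2\}.$$
Fix $0<\epsilon\le r/(8C_0)$ with $22\epsilon^2\le\eta/2$. For Theorem 1 we also take $\epsilon$ so small that H1 holds, with other constants, on the open $5\epsilon$-neighbourhood $U$ of $\Omega$. This is possible by composing with transition maps.

Put $k=k_X(\delta)$ and $m=k+d$. From now on $C$ denotes constants that may depend on $\mathcal M,\Omega,r,\epsilon$, but not on $\lambda,\delta,X$ or $c$. The constant $c$ is chosen last. Since $1\le k\le c\lambda\delta$, we have
$$\lambda\ge1/c,\qquad m\le(d+1)c\lambda\delta.\tag{5}$$
In particular we may assume $8m\le\lambda\delta$.

For a function $F$ on an open subset of $\mathcal M$ or $\mathcal M\times\mathcal M$, write $F\prec w$ if
$$|\partial^\alpha(F\circ e_x)(0)|\le(C\lambda)^{|\alpha|}w(x)\qquad\text{for all }x\text{ and all }|\alpha|\le2m.$$
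Such bounds can be added, multiplied and integrated over a parameter. We need two more rules.

(i) *The chart $e_x$ may be replaced by a normal chart centred within distance $r$ of $x$, and conversely.* Indeed, the Taylor polynomial of degree $2m$ at $x$ in one chart is bounded by $w(x)e^{C\lambda|u|}$ at a complex displacement $u$. Compose it with the transition map, and apply Cauchy's estimate on a polydisc of radius proportional to $|\alpha|/\lambda$.

(ii) *Let $\varphi$ be real, and let $\varphi\circ e_x$ extend holomorphically to a polydisc of fixed radius $r'$, with modulus at most $B(x)\ge1$. Then $e^{-\lambda\varphi}\prec B^{2m}e^{-\lambda\varphi}$.* Indeed, by the Schwarz lemma $\lambda\varphi$ differs from its central value by at most $2|\alpha|$ on the polydisc of radius $r'|\alpha|/(\lambda B)$. Cauchy's estimate on that polydisc gives the claim.

By (i), cutoffs at any of the scales $r$, $2\epsilon$ and $\min(\delta,\epsilon)$, placed in a normal chart, are $\prec1$.

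**Step 2: localization.** Let $\mathcal B$ be a maximal $\epsilon$-separated subset of $\mathcal M_0$, and let $\mathcal A\subset\mathcal M$ be its preimage. Let $Z_b\subset\mathbb R^D$ be the Voronoi cell of $\iota b$ relative to $\iota\mathcal B$. Define
$$g_z(x)=(4\lambda/\pi)^{D/4}e^{-2\lambda|\iota x-z|^2},\qquad\Gamma_b(x,y)=\int_{Z_b}g_z(x)g_z(y)\,dz .$$
A Gaussian integral shows that $\sum_{b\in\mathcal B}\Gamma_b=\Gamma$.

For $a\in\mathcal A$, let $\chi_a$ be a cutoff at scale $r$ centred at $a$. We regard $P_a,E_a,f_a$ as functions near $a$ through $e_a$. Then $K_\lambda=P+E$, where
$$P=\sum_a(\chi_a\otimes\chi_a)\Gamma_{\bar a}P_a,$$
$$E=\sum_a(\chi_a\otimes\chi_a)\Gamma_{\bar a}E_a+\sum_bH\Gamma_b\Big(1-\sum_{a:\,\bar a=b}\chi_a\otimes\chi_a\Big).$$
We claim that
$$|E|\le C^me^{-\eta\lambda-\rho^2}\ \text{ everywhere, and under H1,}\quad E\prec C^me^{-\eta\lambda-\rho^2}\ \text{ on }U\times U.\tag{6}$$

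The first sum in $E$ has boundedly many terms at each point, all supported in $\{\rho\le2r\}$. It satisfies (6) by Lemma 3 and Cauchy's estimates.

For the second sum, note that $(1+t)^{4m}\le C^me^{\lambda t^2/4}$ for $t\ge0$, since $8m\le\lambda$. Under H1, rule (ii) then gives $H\prec C^me^{-\lambda\rho^2/2}$ on $U\times U$. The corresponding bound on the values of $H$ needs no hypothesis. Similarly $g_z\prec C^m\lambda^{D/4}e^{-\lambda|\iota x-z|^2}$, and so
$$\Gamma_b\prec C^me^{-\lambda\operatorname{dist}(\iota x,Z_b)^2}.$$
The term indexed by $b$ vanishes near $(x,y)$, except in one of two cases.

- We have $\rho(x,y)\ge r/4$. Then $e^{-\lambda\rho^2/2}\le e^{-\eta\lambda-\rho^2}$.
- We have $\rho_0(\bar x,b)\ge r/4$. Every $z\in Z_b$ satisfies $|z-\iota b|\le|z-\iota x|+\epsilon$. Therefore $2|z-\iota x|\ge|\iota x-\iota b|-\epsilon\ge r/(8C_0)$, and $\operatorname{dist}(\iota x,Z_b)^2\ge\eta$.

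This proves (6).

**Step 3: the main term.** Fix $\mu\ne0$ supported on $X$. Let $\|\mu\|_a$ be the supremum of $|\mu(F)|$ over all $F\in\mathcal C^m$ supported in $B(a,2\epsilon)$ with $|\partial^\alpha(F\circ e_a)|\le\lambda^{|\alpha|}$ for $|\alpha|\le m$. Put $\|\mu\|^2=\sum_a\|\mu\|_a^2$. This is finite and positive, since the balls $B(a,\epsilon)$ form a locally finite cover of $\mathcal M$.

Let $\nu_{a,z}$ be the measure $f_a\chi_ag_z\mu$, read in the chart $e_a$. It has at most $k$ atoms in each Euclidean ball of radius $\delta/4$. The cell $Z_{\bar a}$ contains the ball $B_a$ of radius $\epsilon/(2C_0)$ around $\iota a$. By Lemma 3,
$$P(\mu,\mu)\ge\sum_a\int_{B_a}\Theta(\nu_{a,z},\nu_{a,z})\,dz.$$

Let $z\in B_a$. On $B(a,2\epsilon)$ we have $\chi_a=1$, and rule (ii) gives $1/(f_ag_z)\prec C^me^{9\epsilon^2\lambda}$. Moreover $\mu(F)=\nu_{a,z}\big(F/(f_ag_z)\big)$ for every $F$ as above. For small $c$, Lemma 2 applies with $\delta/4$ in place of $\delta$ and gives
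$$\|\mu\|_a^2\le C^m\lambda^{d/2}e^{22\epsilon^2\lambda}\,\Theta(\nu_{a,z},\nu_{a,z}).$$
Consequently,
$$P(\mu,\mu)\ge C^{-m}\lambda^{-d/2}e^{-\eta\lambda/2}\|\mu\|^2.\tag{7}$$

**Step 4: the remainder.** Enumerate $\mathcal A$, let $\sigma_a$ be a cutoff at scale $2\epsilon$ centred at $a$, and put $\theta_a=\sigma_a\prod_{a'<a}(1-\sigma_{a'})$. The supports have bounded overlap, so $\theta_a\prec1$, and $\sum_a\theta_a=1$. The curvature of $\mathcal M$ is bounded, so volumes of balls grow at most exponentially. As $\mathcal A$ is $\epsilon$-separated, it follows that
$$\sup_a\sum_{a'}e^{-\rho(a,a')^2/2}\le C.\tag{8}$$

Assume first H1. Only the balls $B(a,2\epsilon)$ that meet $X$ matter, and these lie in $U$. We use (6) and the definition of the local norms, first in $y$ and then in $x$, to obtain
$$\big|\big((\theta_a\otimes\theta_{a'})E\big)(\mu,\mu)\big|\le C^me^{-\eta\lambda}e^{-\rho(a,a')^2/2}\|\mu\|_a\|\mu\|_{a'}.$$
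Summing with (8) gives $|E(\mu,\mu)|\le C^me^{-\eta\lambda}\|\mu\|^2$.

Assume instead (2). Let $\delta'=\min(\delta,\epsilon)$, and let $\chi$ be a cutoff at scale $\delta'$. For $x\in X$ define, in the chart $e_x$,
$$F_x(u)=\chi(u)\prod_{y\in X:\ 0<\rho(x,y)\le\delta'}\Big(1-\frac{u\cdot u_y}{|u_y|^2}\Big),\qquad u_y=e_x^{-1}(y).$$
Then $\mu(F_x)=\mu(\{x\})$. For complex $|u|\le2\delta'$, each factor of the product has modulus at most $3\delta/\rho(x,y)$. Cauchy's estimates and (2) give $F_x\prec3^ke^{c\lambda}$. Writing $F_x=\sum_a\theta_aF_x$, we find
$$|\mu(\{x\})|\le C^me^{c\lambda}\sum_{a:\ \rho(a,x)\le3\epsilon}\|\mu\|_a.$$
A ball of radius $3\epsilon$ contains at most $Ck\delta^{-d}\le C\lambda^d$ points of $X$. The first part of (6), together with (8), now gives
$$|E(\mu,\mu)|\le C^m\lambda^{2d}e^{(2c-\eta)\lambda}\|\mu\|^2.\tag{9}$$

Thus (9) holds in both cases. By (5), the right side of (9) is strictly smaller than that of (7) once $c$ is small enough. Hence $K_\lambda(\mu,\mu)>0$. ∎

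### A.2 Proof of Theorem 2

For small $u,v\in T_p\mathcal M$, put
$$\Psi(u,v)=\tfrac12\big(|u|^2+|v|^2-\rho(\exp_pu,\exp_pv)^2\big),\qquad F=e^{2\lambda\Psi}.$$
Since $F(u,v)=e^{\lambda|u|^2}K_\lambda(\exp_pu,\exp_pv)e^{\lambda|v|^2}$, the kernels $F$ and $K_\lambda$ are positive on the same finite sets. Let $F_{jl}$ be the part of bidegree $(j,l)$ of the Taylor series of $F$. For a unit vector $u$ we have $F(su,tu)=e^{2\lambda st}$, so
$$F_{jj}(u,u)=a_j:=(2\lambda)^j/j!\,.$$

**Lemma 4.** *Let $N\ge2$, and suppose that $|F_{jl}(u,v)|\le3\sqrt{a_ja_l}$ for all unit vectors $u,v$ and all $j,l\le N$. Then every sectional curvature at $p$ satisfies $|\kappa|\le C\lambda/N$, with $C$ universal.*

*Proof.* Fix a unit vector $v$, and identify the normal spaces along $\gamma(t)=\exp_p(tv)$ with $v^\perp$ by parallel transport. Let $\mathsf S$ and $\mathsf C$ be the matrix solutions of the Jacobi equation $J''+R(t)J=0$ with $\mathsf S(0)=\mathsf C'(0)=0$ and $\mathsf S'(0)=\mathsf C(0)=I$. Write
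$$Z(t)=\mathsf S(t)^{-1}\mathsf C(t)=I/t+Y(t).$$
The function $Y$ is smooth near $0$, with Taylor series $\sum_{k\ge1}Y_kt^k$ and $Y_1=-R(0)/3$. Below, $\xi$ and $\zeta$ are unit vectors of $v^\perp$.

*First identity.* The Jacobi field with $J(0)=\xi$ and $J(t)=0$ has $J'(0)=-Z(t)\xi$. So the Hessian of $\frac12\rho(\cdot,\gamma(t))^2$ at $p$, restricted to $v^\perp$, equals $tZ(t)$. In particular the $Y_k$ are symmetric, and
$$\Psi(s\xi,tv)=-\tfrac12s^2t\langle Y(t)\xi,\xi\rangle+O(s^3).$$
Hence $F_{2,k+1}(\xi,v)=-\lambda\langle Y_k\xi,\xi\rangle$, and the hypothesis gives
$$\|Y_k\|\le3\sqrt{2a_{k+1}}\qquad(k<N).\tag{10}$$
For $k=1$ this reads $\|R(0)\|\le18\lambda$, so we may assume that $N$ exceeds any given universal constant.

The hypothesis and the conclusion are unchanged if we rescale the metric and $\lambda$ so as to keep $K_\lambda$ fixed. We may therefore assume $\lambda=\epsilon N\ge1$, where $\epsilon$ is a small universal constant chosen below. It suffices to prove $|\kappa|\le66$.

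*Second identity.* Put $v_a=v\cos a+\xi\sin a$ and $w_b=v\cos b+\zeta\sin b$. Let $s\ne t$ be small and nonzero. The first derivatives of $\Psi(sv_a,tw_b)$ vanish at $a=b=0$. The gradient of $\frac12\rho(\cdot,y)^2$ at $x$ is $-\exp_x^{-1}y$, so at $a=b=0$,
$$\partial_a\partial_b\Psi(sv_a,tw_b)=(t-s)\langle\mathsf S(s)\xi,J'(s)\rangle,$$
where $J$ is the Jacobi field with $J(s)=0$ and $J(t)=\mathsf S(t)\zeta$.

Write $J=\mathsf S\alpha+\mathsf C\beta$. The boundary conditions are $\alpha+Z(s)\beta=0$ and $\alpha+Z(t)\beta=\zeta$, so $\beta=-(Z(s)-Z(t))^{-1}\zeta$. The Wronskian of $\mathsf S\xi$ and $J$ is constant, which gives $\langle\mathsf S(s)\xi,J'(s)\rangle=-\langle\xi,\beta\rangle$. Define
$$\Delta(s,t)=st\,\frac{Z(s)-Z(t)}{t-s}=I-st\,\frac{Y(t)-Y(s)}{t-s}.$$
We have shown that
$$\partial_a\partial_bF(sv_a,tw_b)\big|_{a=b=0}=2\lambda st\,e^{2\lambda st}\langle\xi,\Delta(s,t)^{-1}\zeta\rangle.\tag{11}$$
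Both sides are smooth near the origin, so their Taylor series agree. The function $F_{jl}(v_a,w_b)$ is a trigonometric polynomial of degree at most $j$ in $a$ and $l$ in $b$. By Bernstein's inequality, the coefficient of $s^jt^l$ in (11) has modulus at most $3jl\sqrt{a_ja_l}$ for $j,l\le N$.

*Invertibility on the bidisc.* For a matrix power series $Q=\sum Q_{jl}s^jt^l$, put
$$\|Q\|_*=\sum_{j+l<N}2^{j+l}\|Q_{jl}\|.$$
This seminorm is submultiplicative. By the Cauchy–Schwarz inequality, $\sum_j4^j\sqrt{a_j}\le2e^{64\lambda}$. Together with (10), (11) and $\|e^{-2\lambda st}\|_*\le e^{8\lambda}$, this shows that $\|\Delta\|_*$ and $\|\Delta^{-1}\|_*$ are at most $Ce^{C\lambda}$, with $C$ universal.

Let $\Delta_N$ and $T_N$ be the Taylor polynomials of total degree less than $N$ of $\Delta$ and $\Delta^{-1}$. The polynomial $\Delta_NT_N-I$ has only terms of total degree at least $N$. For complex $|s|,|t|\le1$, its norm is therefore at most
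$$2^{-N}\|\Delta\|_*\|\Delta^{-1}\|_*\le C^22^{-N}e^{2C\epsilon N}.$$
This is less than $1$ if $\epsilon$ is small and $N$ is large. Thus
$$\Delta_N(s,t)=I-st\sum_{k\le N-2}Y_k\frac{t^k-s^k}{t-s}$$
is invertible on the closed unit bidisc.

*Conclusion.* The matrix $\Delta_N(s,t)$ is real symmetric when $s=\bar t$, and also when $s=-t$ is real. It equals $I$ at the origin. By continuity and invertibility, it is positive definite in both cases.

Let $\kappa=\langle R(0)\xi,\xi\rangle$. Put $h_1=1+\kappa/3$, and $h_k=-\langle Y_k\xi,\xi\rangle$ for $2\le k\le N-2$. Taking $t=\bar s=e^{i\theta}$ gives $\sum_kh_k\sin k\theta\ge0$ on $[0,\pi]$. Since $|\sin k\theta|\le k\sin\theta$ on that interval, the formula for Fourier coefficients gives $h_1\ge0$ and $|h_k|\le kh_1$. Taking $t=-s=1/4$ gives
$$17>\sum_{k\text{ odd}}h_k4^{1-k}\ge h_1\Big(1-\sum_{k\ge3\text{ odd}}k4^{1-k}\Big)\ge\tfrac34h_1.$$
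Hence $-3\le\kappa\le66$. ∎

*Proof of Theorem 2(a).* Let $N=\lfloor(n-1)/2\rfloor$, and fix unit vectors $u,v$. For small $h>0$, the kernel $F$ is positive on the points $ihu$ and $ihv$, $0\le i\le N$, of which there are at most $n$. Apply the Cauchy–Schwarz inequality to the divided differences of order $j$ along $u$ and of order $l$ along $v$, and let $h\to0$. This gives $F_{jl}(u,v)^2\le a_ja_l$ for $j,l\le N$, so Lemma 4 applies. ∎

*Proof of Theorem 2(b).* If $G_\lambda(X)$ is positive semidefinite, then so is $G_{q\lambda}(X)$ for every positive integer $q$. So it suffices to treat $\lambda\ge1$. Take $N=\lceil A_1\lambda\rceil$, where $A_1\ge2$ is a constant so large that the conclusion of Lemma 4 fails. Then there are unit vectors $u,v$ and indices $j,l\le N$ with
$$|F_{jl}(u,v)|>3\sqrt{a_ja_l}.\tag{12}$$
Replacing $u$ by $-u$ preserves (12), so we may assume $\langle u,v\rangle\le0$.

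Suppose that $X$ has at least $2N$ points on each segment and that $G_\lambda(X)$ is positive semidefinite. Choose $2N$ of the points on the first segment, and identify them with nodes in $[0,\ell]$. Let $\mu(f)$ be the coefficient of $s^j$ in the Lagrange interpolant of $f$ at these nodes. This defines a measure $\mu$ on the nodes. Define $\nu$ in the same way on the second segment, with $l$ in place of $j$.

There are $r_0\le1$ and $C$, independent of $\lambda$, such that $F(su',tv')$ is holomorphic and bounded by $e^{C\lambda}$ for complex $|s|,|t|\le r_0$ and all unit vectors $u',v'$. Take $\ell\le r_0^2/16$. Let $f=\sum f_is^i$ be holomorphic and bounded by $1$ on $|s|\le r_0$. By Hermite's remainder formula, its interpolation error on $|s|=\ell$ is at most $2(4\ell/r_0)^{2N}$. Cauchy's estimate then gives
$$|\mu(f)-f_j|\le2(16\ell/r_0^2)^N,\qquad|f_j|\le r_0^{-N},$$
and the analogous bounds hold for $\nu$.

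Apply these bounds in each variable, using $\lambda\le N$. The numbers $F(\mu,\nu)$, $F(\mu,\mu)$ and $F(\nu,\nu)$ then differ from $F_{jl}(u,v)$, $a_j$ and $a_l$, respectively, by at most $(C_1\ell)^N$. Here $C_1$ does not depend on $\lambda$ or $\ell$.

For $i\le N$ we have $a_i\ge(2\lambda/N)^N\ge A_1^{-N}$. So if $\ell\le1/(C_1A_1)$, all three errors are at most $\min(a_j,a_l)$. The Cauchy–Schwarz inequality gives $|F(\mu,\nu)|\le2\sqrt{a_ja_l}$, which contradicts (12). ∎

**Remark 3.** For smooth metrics, $\Lambda_n$ can grow arbitrarily fast. Let $Y$ be a smooth function with $Y(0)=0$ and arbitrarily prescribed Taylor coefficients $Y_k$, $k\ge1$. Put $\varphi(t)=t/(1+tY(t))$, and consider the metric $dx^2+\varphi'(x)^{-1}dy^2$ near the origin of $\mathbb R^2$. Along $y=0$ we have $\mathsf C=(\varphi')^{-1/2}$ and $\mathsf S=\mathsf C\varphi$, so $Z=1/t+Y$. By (10), positivity on all sets of $2N+1$ points near the origin forces $Y_{N-1}^2\le18(2\lambda)^N/N!$. This lower bound on $\lambda$ can be made as large as we wish.

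### A.3 Remaining proofs

*Proof of Theorem 3.* Theorem 1 with $\delta=1$ gives $\Lambda_n\le n/c$. It also gives $p_n=1$ for $\lambda\ge n/c$, since repeating points preserves positive semidefiniteness.

By analyticity, some interior point $p$ of $\Omega$ has a sectional curvature $\kappa\ne0$. Theorem 2(a) gives $\Lambda_n\ge|\kappa|n/C_*$.

Finally, shorten the segments of Theorem 2(b) so that they lie in $\Omega$, and let $P$ be uniform on their union. By Hoeffding's inequality, with probability at least $1-2e^{-n/8}$ each segment receives at least $n/4$ points, and these are almost surely distinct. The Gram matrix is then indefinite if $1+\lambda\le n/(4A)$. ∎

*Proof of Proposition 1.* We use the classical principle that a positive kernel inherits the smoothness it has along the diagonal. The points joined to $y$ by two minimizing geodesics are dense in the cut locus of $y$ [22]. So we can choose $x,y$ in the interior of $\Omega$ joined by minimizing geodesics with distinct unit initial velocities $u_1,u_2$ at $x$.

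Put $x_s=\exp_x(s(u_1-u_2))$. The first variation formula, applied to the first geodesic for $s>0$ and to the second for $s<0$, gives
$$\rho(x_s,y)\le\rho(x,y)-|s|(1-\langle u_1,u_2\rangle)+O(s^2).$$
Let $\mu=\delta_{x_s}+\delta_{x_{-s}}-2\delta_x$. For small $s>0$ we get $K_\lambda(\mu,\delta_y)\ge c's$, with $c'>0$ independent of $s$. The three atoms of $\mu$ lie on a minimizing geodesic, so $K_\lambda(\mu,\mu)=O(s^4)$. For small $s$, the Cauchy–Schwarz inequality therefore fails on $\{x_{-s},x,x_s,y\}$. ∎

*Proof of Corollary 1.* Take $\delta=1/(c\lambda)$ in Theorem 4. If the pairwise distances exceed $2\delta$, then $k_X(\delta)=1$ and the sums in (2) are empty. This proves the first assertion.

If $\mathcal M$ is not flat, the second assertion follows from Theorem 2(b), with $\lceil A(1+\lambda)\rceil$ equally spaced points on each segment. Indeed, $|su-tv|\ge\max(s,t)$ for $s,t\ge0$, and $\exp_p$ is bi-Lipschitz near $0$.

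If $\mathcal M$ is closed and flat, a shortest non-contractible closed geodesic is an isometrically embedded circle, of length $2b$ say. As in [5, 15], take $4q$ equally spaced points on it, with spacing $h=b/(2q)$. With $f(s)=e^{-\lambda s^2}$, the alternating vector has eigenvalue
$$\sum_{j\in\mathbb Z}(-1)^jf(jh)-\sum_{i\ge0\text{ even}}\big[f(b+ih)-2f(b+(i+1)h)+f(b+(i+2)h)\big].$$
By Poisson summation, the first sum equals $h^{-1}\sqrt{\pi/\lambda}\sum_{l\text{ odd}}e^{-\pi^2l^2/(4\lambda h^2)}$. For $\lambda\ge b^{-2}$ we have $f''\ge2\lambda f$ on $[b,\infty)$, so the second sum is at least $2\lambda h^2e^{-4\lambda b^2}$.

Take $q=\lceil b^2\lambda\rceil$. Then $h\asymp1/\lambda$, and the first sum is $O(\lambda^{1/2}e^{-\pi^2b^2\lambda})$. Since $\pi^2>4$, the eigenvalue is negative for large $\lambda$. ∎
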